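\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Prob}{{\mathbf P}}
\newcommand{\car}{{\mathbf 1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EDF}{\mathrm{EDF}}
\newcommand{\LDF}{\mathrm{LDF}}
\newcommand{\FIFO}{\mathrm{FIFO}}
\newcommand{\LIFO}{\mathrm{LIFO}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\title{Sharp convex bounds on service disciplines\\ in real time queues with Poisson arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider an M/GI/1 queue of load $\rho<1$ with soft deadlines. The patience times are i.i.d., integrable, and independent of the square integrable service times. Among the non-idling, non-preemptive disciplines that ignore the service times, Earliest Deadline First is known to be the best, and Latest Deadline First the worst, for every convex cost of the residual patience. We give an explicit lower bound for the first cost and an explicit upper bound for the second. In particular, when the variances are finite, no such discipline brings the variance of the residual patience below its FIFO value by more than $\rho^2$ times the variance of the patience. The constant $\rho^2$ is optimal at every load. The lower bound can fail for renewal arrivals.
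\end{abstract}
\emph{keywords}: Soft deadlines; Earliest Deadline First; Convex ordering; Lower bounds; M/GI/1 queue.

\section{Introduction}
A customer of a real-time queue arrives with a \emph{patience} $P$, and asks to begin service within $P$ units of time. If the wait lasts $W$, service begins with the \emph{residual patience} $R=P-W$, and the \emph{lateness} is $L=\max(-R,0)$. We deal with \emph{soft} deadlines: late customers remain in line. A server that never idles and does not know the service times cannot change the mean of $R$. It can reduce the spread of $R$, and thereby the mean lateness, by giving the long waits to the patient customers. We ask how much can be gained in this way.

The extreme disciplines are known. For constant patience, the variance is minimized by First In First Out (FIFO) \cite{Kin62} and maximized by Last In First Out (LIFO) \cite{Tam68}; see also \cite{Vas77,EGP11}. For random patience, Moyal \cite{Moy08} showed that in the stationary G/GI/1 queue, Earliest Deadline First (EDF) minimizes $\E g(R)$ for every convex $g$, and Latest Deadline First (LDF) maximizes it. Related extremal properties are due to Liu and Towsley \cite{LT94}. These comparisons do not evaluate the extreme costs when the patience is random. Goldberg \cite{Gol77} obtained relations between the waiting times of finitely many deadline classes under EDF. Explicit descriptions are available in heavy traffic, where Doytchinov, Lehoczky and Shreve \cite{DLS01} found that the limiting late work under preemptive EDF depends on the patience only through its mean. Kruk, Lehoczky and Shreve \cite{KLS06} identified the fluctuations around that limit.

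Here we bound the extreme costs at every load $\rho<1$, for Poisson arrivals, square integrable service times, and i.i.d. integrable patience times independent of the service times. The main result (Theorem \ref{thm:main}) covers all convex costs and all non-idling, non-preemptive disciplines $\Phi$ that ignore the service times. For the variance it reads
\begin{equation}
\label{eq:var}
\Var W^{\FIFO}+(1-\rho^2)\Var P\ \le\ \Var R^{\Phi}\ \le\ \Var W^{\LIFO}+\Bigl(1+\frac{\rho^2}{1-\rho}\Bigr)\Var P .
\end{equation}
Since $\Var R^{\FIFO}=\Var W^{\FIFO}+\Var P$, scheduling removes at most the fraction $\rho^2$ of the variance of the patience. Both constants in (\ref{eq:var}) are optimal, for every load and every service law with a finite third moment (Theorem \ref{thm:sharp}). For the lateness, Theorem \ref{thm:main} implies that
$$\E L^{\Phi}\ge \E\bigl(W^{\FIFO}-\E P\bigr)^+ .$$
If the patience is scaled up from a compact subset of $(0,\infty)$ and the service times are light-tailed, EDF attains this bound up to an exponentially small error, uniformly in the load (Theorem \ref{thm:long}). These results all come from one exact identity (Lemma \ref{lem:identity}). It is obtained by keeping the discipline fixed and deforming the law of the patience.

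Section \ref{sec:order} collects what we need on the convex ordering, and Section \ref{sec:model} describes the queue. The bounds are proved in Section \ref{sec:result}. Section \ref{sec:sharp} shows that they are sharp and that the Poisson assumption cannot be dropped. Section \ref{sec:comments} compares them with earlier results.

\section{The convex ordering on $\R$}
\label{sec:order}
For an integrable random variable $X$, let
$$\pi_X(x):=\E(x-X)^+=\int_{-\infty}^x\Prob[X\le y]\,dy .$$
We write $X\cx Y$ if $\E X=\E Y$ and $\pi_X\le\pi_Y$. In that case, for every convex $g:\R\to\R$,
\begin{equation}
\label{eq:cx}
\E g(Y)=\E g(X)+\int_{\R}\bigl(\pi_Y(x)-\pi_X(x)\bigr)\,g''(dx),
\end{equation}
where $g''$ is the second derivative of $g$ as a measure, and the value $+\infty$ is allowed. This follows from Tonelli's theorem, because $g(y)$ differs by an affine function from $\int_{x\le0}(x-y)^+g''(dx)+\int_{x>0}(y-x)^+g''(dx)$.

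Let $P$ be integrable with mean $m$. Two gaps in Jensen's inequality will be used throughout:
$$\Delta(x):=\pi_P(x)-(x-m)^+,\qquad J_g(y):=\E g(P-y)-g(m-y).$$
The function $\Delta$ is nonnegative and vanishes outside any interval that carries $P$. Its derivative $\Delta'(x)=\Prob[P\le x]-\car_{\{m\le x\}}$ is integrable. By (\ref{eq:cx}),
\begin{equation}
\label{eq:J}
J_g(y)=\int_{\R}\Delta(x+y)\,g''(dx),\qquad \int_{\R}\Delta(x)\,dx=\tfrac12\Var P .
\end{equation}

\section{The queue with soft deadlines}
\label{sec:model}
Customers $C_n$, $n\in\mathbb Z$, reach a single server at the points $T_n$ of a Poisson process of rate $\lambda$. Customer $C_n$ has a service time $\sigma_n>0$, a patience $P_n\ge0$ and the deadline $D_n=T_n+P_n$. The sequences $(\sigma_n)$ and $(P_n)$ are i.i.d., independent of each other and of the arrivals, with generic elements $\sigma$ and $P$. We always assume that
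$$\rho:=\lambda\E\sigma<1,\qquad \E\sigma^2<\infty,\qquad m:=\E P<\infty .$$
The length of a busy period is denoted by $\Theta$, so that $\E\Theta=\E\sigma/(1-\rho)$.

A discipline is \emph{admissible} if it is non-idling and non-preemptive, and if each choice depends only on the history of the current busy period and possibly on an independent randomization. This history consists of the arrival times, patience times and completed services, with time counted from the beginning of the busy period. It does not include the service times of the waiting customers. EDF picks the waiting customer with the smallest deadline, and LDF the one with the largest. For constant patience they coincide with FIFO and LIFO, respectively.

Customer $C_n$ begins service at time $B_n=T_n+W_n$, with residual patience $R_n=P_n-W_n$ and lateness $L_n=R_n^-$. We write $W^\Phi$, $R^\Phi$, $L^\Phi$ for these variables for a typical customer of the stationary queue under $\Phi$. Expectations that involve them are Palm expectations. We now recall four standard facts.

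\emph{Counting.} Let $Q^\Phi_x$ be the number of customers who are waiting at time $0$ and whose deadline is at most $x$. Since $(x-R)^+-(x-P)^+=\int_0^{W}\car_{\{P-t\le x\}}dt$, Campbell's formula gives
\begin{equation}
\label{eq:little}
\pi_{R^\Phi}(x)=\pi_P(x)+\lambda^{-1}\E Q_x^\Phi .
\end{equation}

\emph{Truncation.} The \emph{$h$-truncated} queue receives only the arrivals after time $-h$. Its workload is at most the stationary one. Hence the two queues coincide from the first instant after $-h$ at which the stationary queue is empty. Moreover, the customers waiting at time $0$ in the truncated queue all arrived during the stationary busy period that covers $0$. The number of such arrivals is integrable because $\E\sigma^2<\infty$. So $\E Q_x^\Phi$ is the limit of its truncated versions as $h\to\infty$.

\emph{Interchange.} In the truncated queue, the law of $(T_n,P_n,B_n)_n$ is unchanged if we let the $k$-th service performed last $s_k$, where the $s_k$ are i.i.d. copies of $\sigma$ independent of all else (see \cite{BB02}, Chapter 4). In this version, the instants at which services begin and end depend neither on the discipline nor on the patience times. Thus, by Little's formula, $\E W^\Phi=\E W^{\FIFO}<\infty$ for all admissible $\Phi$.

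\emph{Extreme disciplines} \cite{Moy08}. For all admissible $\Phi$,
\begin{equation}
\label{eq:moyal}
R^{\EDF}\cx R^{\Phi}\cx R^{\LDF}.
\end{equation}
Here is a short proof. In the interchanged version, the number of waiting customers with deadline at most $x$ has the same upward jumps under all disciplines. At the end of a service it decreases by at most one, and under EDF by exactly one unless it is zero. By induction it is smallest under EDF. Likewise, the number of waiting customers with deadline greater than $x$ is smallest under LDF. The sum of the two numbers does not depend on $\Phi$, so (\ref{eq:little}) yields (\ref{eq:moyal}).

\section{Bounds on service disciplines}
\label{sec:result}
Define two measures on $[0,\infty)$, neither of which depends on the patience:
\begin{align*}
\nu^-(dy)&:=(1-\rho)\,\delta_0(dy)+\lambda(1-\rho)\,\Prob[\sigma>y]\,dy,\\
\nu^+(dy)&:=(1-\rho)\,\delta_0(dy)+\lambda\,\Prob[\Theta>y]\,dy .
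\end{align*}
Their total masses are $1-\rho^2$ and $1+\rho^2/(1-\rho)$.

\begin{theorem}
\label{thm:main}
In the queue of Section \ref{sec:model}, for every admissible $\Phi$ and every convex $g:\R\to\R$,
\begin{equation}
\label{eq:main}
\E g\bigl(m-W^{\FIFO}\bigr)+\int J_g\,d\nu^-\ \le\ \E g\bigl(R^\Phi\bigr)\ \le\ \E g\bigl(m-W^{\LIFO}\bigr)+\int J_g\,d\nu^+ .
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{eq:moyal}) it is enough to prove the lower bound for EDF and the upper bound for LDF. We treat both at once. Let $\Phi$ be one of these two disciplines, and let $V$ stand for $W^{\FIFO}$ if $\Phi=\EDF$ and for $W^{\LIFO}$ if $\Phi=\LDF$.

For $x\in\R$, call $C_n$ \emph{$x$-preferred} if $D_n\le x$ in the case of EDF, and if $D_n>x$ in the case of LDF. These customers have non-preemptive priority over the others. Call an instant \emph{$x$-open} if the system is empty at that instant, or if a service ends then and no $x$-preferred customer was waiting. Let
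$$A_x:=\inf\{t\ge0:\ -t\text{ is $x$-open}\}.$$
For $\eps\in[0,1]$, the subscript $\eps$ refers to the queue whose patience has the distribution function
$$F_\eps(y):=(1-\eps)\car_{\{m\le y\}}+\eps\,\Prob[P\le y].$$
Thus $\partial_\eps F_\eps=\Delta'$. The residual patience is $m-V$ for $\eps=0$ and $R^\Phi$ for $\eps=1$.

\begin{lemma}
\label{lem:identity}
For all $x\in\R$,
\begin{equation}
\label{eq:identity}
\pi_{R^\Phi}(x)-\pi_{m-V}(x)=\int_0^1\E_\eps\,\Delta(x+A_x)\,d\eps .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
We work in the interchanged version of the $h$-truncated queue, and write $Q_x^h$ and $A_x^h$ for the corresponding variables. Let $H(s)$ be the number of $x$-preferred customers waiting at time $s$. It increases by one when such a customer arrives and finds the server busy, and it becomes $(H-1)^+$ at each end of service. Depending on $\Phi$, the variable $Q_x^h$ equals $H(0)$ or the total number of waiting customers minus $H(0)$.

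So, given the arrival times and $(s_k)$, the variable $Q_x^h$ is a function of the finitely many indicators $\car_{\{D_n\le x\}}$, $-h<T_n\le0$. These are independent, with parameters $F_\eps(x-T_n)$. The conditional mean of $Q_x^h$ is affine in each parameter. Its derivative in $\eps$ is therefore the sum over $n$ of $\Delta'(x-T_n)$ times the mean effect of switching the $n$-th indicator from $0$ to $1$. This is the Margulis--Russo formula. We average it with Mecke's formula for a Poisson process $N$ of rate $\lambda$, namely $\E\sum_{t\in N}f(t,N\setminus\{t\})=\lambda\int\E f(t,N)\,dt$ (see \cite{LP17}, Theorem 4.1). The result is
\begin{equation}
\label{eq:russo}
\E_1Q_x^h-\E_0Q_x^h=\lambda\int_0^1\!\!\int_0^h\Delta'(x+t)\,\E_\eps\Gamma_t\,dt\,d\eps .
\end{equation}
Here $\Gamma_t$ is defined as follows: add a customer $C_*$ at time $-t$, keep the sequence $(s_k)$, and record the change in $Q^h_x$ when the indicator of $C_*$ is switched from $0$ to $1$. We claim that almost surely
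\begin{equation}
\label{eq:pivot}
\Gamma_t=\car_{\{A^h_x>t\}} .
\end{equation}
In particular $\Gamma_t$ is bounded, which justifies the averaging.

Let $H^+$ and $H^-$ be the processes $H$ of the augmented queue when $C_*$ is, respectively is not, $x$-preferred. They have the same ends of service. Under EDF the switch makes $C_*$ preferred, and $Q^h_x$ counts the preferred customers. Under LDF it makes $C_*$ non-preferred, and $Q^h_x$ counts the non-preferred customers. In both cases $\Gamma_t=H^+(0)-H^-(0)$.

If $C_*$ finds the system empty, then $C_*$ does not wait and $H^+=H^-$. Also $-t$ is $x$-open in the original queue, so both sides of (\ref{eq:pivot}) vanish. Otherwise, let $\tau$ be the first end of service after $-t$ in the augmented queue such that $H^-(\tau-)=0$. The difference $H^+-H^-$ equals $1$ on $[-t,\tau)$ and $0$ from $\tau$ on. Up to $\tau$, the original queue has the same ends of service as the augmented one, and $H=H^-$. Indeed, by induction, at each earlier end of service after $-t$ a preferred customer is waiting in both, so both begin their next service at once. Hence $\tau$ is the first $x$-open instant after $-t$ in the original queue, and $\tau>0$ if and only if $A_x^h>t$. This proves (\ref{eq:pivot}).

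Now let $h\to\infty$ in (\ref{eq:russo}). Since $\Delta'$ is integrable, dominated convergence gives
$$\lambda^{-1}\bigl(\E_1Q^\Phi_x-\E_0Q^\Phi_x\bigr)=\int_0^1\E_\eps\bigl[\Delta(x+A_x)-\Delta(x)\bigr]d\eps .$$
By (\ref{eq:little}), the left side of (\ref{eq:identity}) is this quantity plus $\Delta(x)$.
\end{proof}

It remains to control the law of $A_x$. With $\sigma$ independent of the input, let
$$\Theta_r:=\inf\Bigl\{t>0:\ \sigma+\sum_{0<T_n\le t}\sigma_n\car_{\{C_n\text{ is $r$-preferred}\}}\le t\Bigr\}.$$
The same formula without the indicator defines a copy of $\Theta$. Put also
$$\beta_\eps(r):=\begin{cases}
\Prob_\eps[W^\Phi=0\text{ or }R^\Phi>r]&\text{if }\Phi=\EDF,\\
\Prob_\eps[W^\Phi=0\text{ or }R^\Phi\le r]&\text{if }\Phi=\LDF.
\end{cases}$$
An arriving customer finds the system empty with probability $1-\rho$, so
\begin{equation}
\label{eq:sandwich}
1-\rho\le\beta_\eps(r)\le1\qquad\text{and}\qquad\sigma\le\Theta_r\le\Theta .
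\end{equation}

\begin{lemma}
\label{lem:age}
Under $\Prob_\eps$, the law of $A_x$ has an atom of mass $1-\rho$ at $0$, and on $(0,\infty)$ it has the density
$$u\longmapsto\lambda\,\beta_\eps(x+u)\,\Prob_\eps[\Theta_{x+u}>u].$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:age}]
Almost surely, $A_x=0$ if and only if the system is empty at time $0$. Say that $B_n$ is \emph{$x$-fresh} if $W_n=0$ or $C_n$ is not $x$-preferred. Equivalently, no $x$-preferred customer was waiting just before $B_n$. If $A_x>0$, then $-A_x$ is an $x$-fresh beginning of service. Conversely, an $x$-fresh $B_n<0$ equals $-A_x$ exactly when $(B_n,0]$ contains no $x$-open instant.

Fix $r\in\R$. For a typical customer $C_n$, the instant $B_n$ is $(B_n+r)$-fresh with probability $\beta_\eps(r)$. On that event the server completes the service of $C_n$, and then serves the $(B_n+r)$-preferred customers who arrive after $B_n$ until none is left. This happens at the first $(B_n+r)$-open instant after $B_n$. The service time $\sigma_n$ and the input after the stopping time $B_n$ are independent of the observed past, and keep their original laws. So the time from $B_n$ to that open instant has the law of $\Theta_r$.

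When $B_n=-u$, the threshold $x$ corresponds to $r=x+u$. Summing over $n$ with Campbell's formula, we get for every measurable $\varphi\ge0$
$$\E_\eps[\varphi(A_x);A_x>0]=\lambda\int_0^\infty\varphi(u)\,\beta_\eps(x+u)\,\Prob_\eps[\Theta_{x+u}>u]\,du,$$
as required.
\end{proof}

By Lemma \ref{lem:age} and (\ref{eq:sandwich}), for all $x$ and $\eps$ the law of $A_x$ lies between $\nu^-$ and $\nu^+$ as a measure. Since $\Delta\ge0$, Lemma \ref{lem:identity} gives
$$0\le\int\Delta(x+y)\,\nu^-(dy)\le\pi_{R^\Phi}(x)-\pi_{m-V}(x)\le\int\Delta(x+y)\,\nu^+(dy).$$
The variables $R^\Phi$ and $m-V$ have the same mean. We integrate against $g''(dx)$ and conclude with (\ref{eq:cx}) and (\ref{eq:J}).
\end{proof}

For $g(x)=x^-$ we have $J_g=\Delta$, and for $g(x)=x^2$ we have $J_g\equiv\Var P$. This gives two corollaries.

\begin{cor}
\label{cor:late}
For every admissible $\Phi$,
$$\E\bigl(W^{\FIFO}-m\bigr)^++\int\Delta\,d\nu^-\ \le\ \E L^\Phi\ \le\ \E\bigl(W^{\LIFO}-m\bigr)^++\int\Delta\,d\nu^+ .$$
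\end{cor}

\begin{cor}
\label{cor:var}
If $\E\sigma^3<\infty$ and $\E P^2<\infty$, then (\ref{eq:var}) holds for every admissible $\Phi$. In particular,
$$\Var R^{\Phi}\ge\Var R^{\FIFO}-\rho^2\Var P .$$
\end{cor}

The gain over FIFO can be bounded for every convex cost. Let $U_1,U_2,\dots$ be i.i.d. with density $\Prob[\sigma>y]/\E\sigma$. By the Pollaczek--Khinchine formula, the law of $W^{\FIFO}$ is the mixture of the laws of $U_1+\dots+U_k$, $k\ge0$, with weights $(1-\rho)\rho^k$. The measure $\nu^-$ consists exactly of the terms $k=0$ and $k=1$. Under FIFO the wait is independent of the patience, so $\E g(R^{\FIFO})=\E g(m-W^{\FIFO})+\E J_g(W^{\FIFO})$. Comparing with (\ref{eq:main}), we obtain the following.

\begin{cor}
\label{cor:gain}
For every admissible $\Phi$ and every convex $g$ with $\E g(R^{\FIFO})<\infty$,
$$\E g\bigl(R^{\FIFO}\bigr)-\E g\bigl(R^{\Phi}\bigr)\le(1-\rho)\sum_{k\ge2}\rho^k\,\E J_g(U_1+\dots+U_k).$$
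\end{cor}

\section{Sharpness of the bounds}
\label{sec:sharp}
We first show that neither $\nu^-$ nor $\nu^+$ can be improved anywhere, whatever the load and the service law.

\begin{theorem}
\label{thm:sharp}
Fix $\lambda$, the law of $\sigma$, and $m>0$.
\begin{enumerate}
\item[(i)] Let $g$ be convex and $C^2$, with $g''$ bounded and $\E g(m-W^{\LIFO})<\infty$. Let $P=m+\eta Z$, where $\E Z=0$ and $|Z|\le1$. As $\eta\downarrow0$, EDF attains the lower bound in (\ref{eq:main}), and LDF the upper bound, up to $o(\eta^2)$.
\item[(ii)] Let $\nu$ be a finite measure on $[0,\infty)$. If the lower bound in (\ref{eq:main}) holds with $\nu$ in place of $\nu^-$, for all $\Phi$, all $g$ and all $P$ of mean $m$, then $\nu\le\nu^-$. If the upper bound holds likewise with $\nu$ in place of $\nu^+$, then $\nu\ge\nu^+$.
\item[(iii)] If $\E\sigma^3<\infty$, both coefficients of $\Var P$ in (\ref{eq:var}) are optimal.
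\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\Phi\in\{\EDF,\LDF\}$, combine (\ref{eq:cx}) with the two lemmas and substitute $r=x+u$:
\begin{multline*}
\E g(R^\Phi)=\E g(m-V)+(1-\rho)J_g(0)\\
+\lambda\int_0^1\!\!\int_{\R}\Delta(r)\int_0^\infty g''(r-u)\,\beta_\eps(r)\,\Prob_\eps[\Theta_r>u]\,du\,dr\,d\eps .
\end{multline*}
The lower bound is this expression with $(\beta_\eps(r),\Theta_r)$ replaced by $(1-\rho,\sigma)$. The upper bound corresponds to $(1,\Theta)$. The function $\Delta$ is carried by $[m-\eta,m+\eta]$ and has integral at most $\eta^2/2$. By (\ref{eq:sandwich}), it is thus enough to show that $\beta_\eps(r)\E_\eps\Theta_r$ tends to $(1-\rho)\E\sigma$ under EDF and to $\E\Theta$ under LDF, uniformly in $\eps$ and in $|r-m|\le\eta$.

Let $q:=\Prob_\eps[W^\Phi>0,\,R^\Phi>r]$. Then $\beta_\eps(r)$ equals $1-\rho+q$ under EDF and $1-q$ under LDF. The event defining $q$ forces $0<W^\Phi<2\eta$, so the customer finds a service in progress that ends within $2\eta$. Poisson arrivals see time averages, and the stationary residual service time has density $\lambda\Prob[\sigma>y]\le\lambda$ on $(0,\infty)$. Hence $q\le2\lambda\eta$.

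Next, every customer arriving after time $2\eta$ has a deadline greater than $m+\eta\ge r$. Let $G_\eta$ be the event that there is an arrival in $(0,2\eta]$. Outside $G_\eta$ we have $\Theta_r=\sigma$ under EDF and $\Theta_r=\Theta$ under LDF. So $\E_\eps\Theta_r$ differs from $\E\sigma$, respectively $\E\Theta$, by at most $\E[\Theta;G_\eta]$, which tends to $0$.

(ii) and (iii) Take $Z=\pm1$ with equal probabilities. For $g$ as in (i) and any finite $\nu$, Taylor's formula and dominated convergence give
$$\int J_g\,d\nu=\frac{\eta^2}2\int g''(m-y)\,\nu(dy)+o(\eta^2).$$
By (i), a valid lower bound thus requires $\int g''(m-y)\,\nu(dy)\le\int g''(m-y)\,\nu^-(dy)$. Here $g''$ can be any nonnegative continuous function with compact support, since $g$ is then Lipschitz. Hence $\nu\le\nu^-$. The upper bound is handled in the same way. Finally, (iii) is (i) with $g(x)=x^2$, because $W^{\LIFO}$ is square integrable when $\E\sigma^3<\infty$.
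\end{proof}

Theorem \ref{thm:sharp} concerns nearly constant patience. The lower bound on the lateness is also nearly exact when the patience is long and widely spread.

\begin{theorem}
\label{thm:long}
Assume that $\E e^{\theta_0\sigma}<\infty$ for some $\theta_0>0$. Let $P=nZ$, where $Z$ takes values in $[a,b]\subset(0,\infty)$. There are $C,c>0$, depending only on the laws of $\sigma$ and $Z$, such that for all $n\ge1$ and all $\lambda<1/\E\sigma$,
$$0\le\E L^{\EDF}-\E\bigl(W^{\FIFO}-m\bigr)^+\le Ce^{-cn}$$
and
$$\sup_{y\ge0}\Bigl|\Prob\bigl[L^{\EDF}>y\bigr]-\Prob\bigl[W^{\FIFO}>m+y\bigr]\Bigr|\le Ce^{-cn}.$$
\end{theorem}

\begin{proof}
Write $f:=\pi_{R^{\EDF}}$ and $f_0:=\pi_{m-W^{\FIFO}}$. The function $\Delta$ is carried by $[na,nb]$. For $x\le na/2$, the two lemmas and (\ref{eq:J}) therefore give
$$0\le f(x)-f_0(x)\le\frac{\lambda\Var P}{2}\ \sup_{\eps\in[0,1],\ r\in[na,nb]}\Prob_\eps\bigl[\Theta_r>r-na/2\bigr].$$
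An $r$-preferred customer arrives no later than $t:=r-na\in[0,nb]$. Hence $\Theta_r\le\sigma+\sum_{0<T_k\le t}\sigma_k$. Let $M(\theta):=\E e^{\theta\sigma}$. Since $\lambda<1/\E\sigma$, there is a $\kappa$ depending only on the law of $\sigma$ such that $\lambda(M(\theta)-1)\le\theta+\kappa\theta^2$ for $0\le\theta\le\theta_0/2$. By Chernoff's bound,
$$\Prob_\eps[\Theta_r>t+na/2]\le M(\theta)\,e^{\lambda t(M(\theta)-1)-\theta(t+na/2)}\le M(\theta)\,e^{-n\theta(a/2-\kappa\theta b)}.$$
Fix $\theta>0$ so small that the last exponent is negative. As $\Var P\le n^2b^2$, we obtain
$$0\le f-f_0\le\delta_n:=C_1e^{-c_1n}\quad\text{on }(-\infty,na/2],$$
with $C_1,c_1>0$ independent of $n$ and $\lambda$. At $x=0$ this is the first claim.

For the second claim, note that the left derivatives at $x=-y\le0$ are $f'(x)=\Prob[L^{\EDF}>y]$ and $f_0'(x)=\Prob[W^{\FIFO}>m+y]$. By the Pollaczek--Khinchine formula, $W^{\FIFO}$ has a density at most $\lambda$ on $(0,\infty)$. So $f_0'$ is $\lambda$-Lipschitz on $(-\infty,m)$. By convexity, $f'(x)$ lies between the slopes of $f$ on $[x-z,x]$ and on $[x,x+z]$. For $0<z\le na/2$ it follows that
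$$|f'(x)-f_0'(x)|\le\lambda z+\delta_n/z .$$
Take $z=\sqrt{\delta_n}$ for large $n$, and enlarge $C$ to cover the remaining values of $n$.
\end{proof}

Lastly, the lower bound does not extend to the general arrivals allowed in \cite{Moy08}, even if the term $\int J_g\,d\nu^-$ is deleted.

\begin{prop}
\label{prop:renewal}
Replace the Poisson process by a renewal process of rate $\lambda$, whose interarrival time $\xi$ satisfies $\Prob[\xi\le t]/t\to\alpha\in(0,\infty)$ as $t\downarrow0$. Assume $\rho<1$ and $\E\sigma^3<\infty$. Let $m>0$ and $P=m\pm\eta$ with equal probabilities. Then there is an admissible $\Psi$ such that, as $\eta\downarrow0$,
$$\Var R^{\Psi}=\Var W^{\FIFO}+\Bigl(1-\alpha\,\E\sigma\,\Prob\bigl[W^{\FIFO}>0\bigr]+o(1)\Bigr)\Var P .$$
If $\alpha>\lambda$ and the service times are scaled so that $\rho$ is close enough to $1$, then $\Var R^{\Psi}<\Var W^{\FIFO}$ for all small $\eta$.
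\end{prop}

\begin{proof}
Start from the FIFO schedule, with waiting times $W_n$, service beginnings $B_n$ and service durations $s_n$. Let $\xi_n:=T_{n+1}-T_n$. Call $n$ \emph{inverted} if
$$P_n=m+\eta,\qquad P_{n+1}=m-\eta,\qquad \xi_n<2\eta<W_n .$$
Two inverted indices are never consecutive. If $n$ is inverted, then $C_n$ and $C_{n+1}$ are both waiting just before $B_n$, and $B_{n+1}=B_n+s_n$. Let $\Psi$ exchange the turns of $C_n$ and $C_{n+1}$ for each inverted $n$. This discipline is admissible, and by the interchange argument we may keep the durations attached to the turns.

Each exchange leaves the sum of the two residual patience times unchanged. It lowers the sum of their squares by
$$2(D_n-D_{n+1})(B_{n+1}-B_n)=2(2\eta-\xi_n)s_n .$$
The variables $W_n,\xi_n,s_n,P_n,P_{n+1}$ are independent. Therefore
$$\Var R^{\FIFO}-\Var R^\Psi=\tfrac12\,\E\sigma\;\Prob\bigl[W^{\FIFO}>2\eta\bigr]\,\E(2\eta-\xi)^+ .$$
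Since $\E(2\eta-\xi)^+\sim2\alpha\eta^2$ and $\Var P=\eta^2$, the expansion follows.

Finally, $\Prob[W^{\FIFO}=0]$ is the probability that the random walk with steps $s_n-\xi_n$ never becomes positive. As the service times are scaled up to $\rho=1$, it decreases to the same probability for a nondegenerate centered walk, which is $0$. So $\alpha\,\E\sigma\,\Prob[W^{\FIFO}>0]$ tends to $\alpha/\lambda>1$.
\end{proof}

The condition $\alpha>\lambda$ holds for every mixture of two distinct exponential laws, however close they are. For Poisson arrivals, $\alpha=\lambda$ and $\Prob[W^{\FIFO}>0]=\rho$, so the expansion recovers the coefficient $1-\rho^2$ by an independent route.

\section{Comments}
\label{sec:comments}
The comparison (\ref{eq:moyal}) tells which disciplines are extreme. Theorem \ref{thm:main} bounds their costs by quantities that are computed separately from the law of $P$ and from the ordinary M/GI/1 queue. For constant patience $J_g=0$, and it reduces to the classical ordering of FIFO and LIFO \cite{Kin62,Tam68,Vas77}. For random patience, even the weaker statement $m-W^{\FIFO}\cx R^\Phi$ is not a consequence of Jensen's inequality, because $W^\Phi$ depends on $P$. Proposition \ref{prop:renewal} shows that this statement depends on the arrival process, whereas (\ref{eq:moyal}) does not.

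Theorem \ref{thm:long} is closest to \cite{DLS01,KLS06}. Suppose that $n(1-\rho)$ has a positive finite limit and that $Z$ is not constant. Then $W^{\FIFO}/n$ is asymptotically exponential, so that $\E(W^{\FIFO}-m)^+$ and the excess of $\E L^{\FIFO}$ over it are both of order $n$. In this regime, those papers approximate the state of the preemptive EDF queue on the scale $n$ and describe the fluctuations on the scale $\sqrt n$. They allow renewal arrivals and treat the whole profile of residual patience times. Theorem \ref{thm:long} is restricted to Poisson arrivals and to the stationary lateness without preemption. In that setting it shows that replacing the patience by its mean causes an exponentially small error, with no heavy traffic assumption.

The proof of Lemma \ref{lem:identity} applies unchanged to the interpolation between any two integrable patience laws, with $\Delta=\pi_{P'}-\pi_P$. Hence, if $P\cx P'$, replacing $P$ by $P'$ increases both $R^{\EDF}$ and $R^{\LDF}$ in the convex ordering. Qualitative statements of this kind have appeared for other models. For hard deadlines in the M/M/1 queue, Movaghar \cite{Mov06} proved that constant patience minimizes the losses under FIFO, and Kargahi and Movaghar \cite{KM06} conjectured the same for EDF (see also \cite{DJS11}). We do not treat losses here. Ameen, Sentenac and Yu \cite{ASY26} showed that more uniform ranges yield larger random geometric matchings, by studying the gain from one added point. The idea of differentiating a queueing functional by means of an added customer is also classical (see \cite{BB93}). What makes it effective here is (\ref{eq:pivot}): the arrival times at which the added customer matters form a single interval, whose length has a law between $\nu^-$ and $\nu^+$.

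\begin{thebibliography}{99}
\bibitem{ASY26} T. Ameen, F. Sentenac and S. H. Yu. A uniformity principle for spatial matching. arXiv:2601.13426, 2026.
\bibitem{BB93} F. Baccelli and P. Br\'emaud. Virtual customers in sensitivity and light traffic analysis via Campbell's formula for point processes. \emph{Adv. Appl. Probab.} 25 (1993), 221--234.
\bibitem{BB02} F. Baccelli and P. Br\'emaud. \emph{Elements of Queueing Theory}, 2nd edition. Springer, 2003.
\bibitem{DJS11} S. Das, L. Jenkins and D. Sengupta. Comparison of loss ratios of different scheduling algorithms. arXiv:1101.1466, 2011.
\bibitem{DLS01} B. Doytchinov, J. Lehoczky and S. Shreve. Real-time queues in heavy traffic with earliest-deadline-first queue discipline. \emph{Ann. Appl. Probab.} 11 (2001), 332--378.
\bibitem{EGP11} P. Eschenfeldt, B. Gross and N. Pippenger. A bound on the variance of the waiting time in a queueing system. arXiv:1106.0074, 2011.
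\bibitem{Gol77} H. M. Goldberg. Analysis of the earliest due date scheduling rule in queueing systems. \emph{Math. Oper. Res.} 2 (1977), 145--154.
\bibitem{KM06} M. Kargahi and A. Movaghar. A method for performance analysis of earliest-deadline-first scheduling policy. \emph{J. Supercomputing} 37 (2006), 197--222.
\bibitem{Kin62} J. F. C. Kingman. The effect of queue discipline on waiting time variance. \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 163--164.
\bibitem{KLS06} \L. Kruk, J. Lehoczky and S. Shreve. Accuracy of state space collapse for earliest-deadline-first queues. \emph{Ann. Appl. Probab.} 16 (2006), 516--561.
\bibitem{LP17} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LT94} Z. Liu and D. Towsley. Effects of service disciplines in G/GI/s queueing systems. \emph{Ann. Oper. Res.} 48 (1994), 401--429.
\bibitem{Mov06} A. Movaghar. On queueing with customer impatience until the end of service. \emph{Stochastic Models} 22 (2006), 149--173.
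\bibitem{Moy08} P. Moyal. Convex comparison of service disciplines in real time queues. \emph{Oper. Res. Lett.} 36 (2008), 496--499. arXiv:0704.2885.
\bibitem{Tam68} D. G. Tambouratzis. On a property of the variance of the waiting time of a queue. \emph{J. Appl. Probab.} 5 (1968), 702--703.
\bibitem{Vas77} O. A. Vasicek. An inequality for the variance of waiting time under a general queuing discipline. \emph{Oper. Res.} 25 (1977), 879--884.
\end{thebibliography}
\end{document}
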